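\documentclass{article}
\usepackage[UKenglish]{babel}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cl}{\overset{\mathcal{L}}{\to}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Three optimal rates and adaptive estimation for an ergodic diffusion with a nonlinear non-Gaussian sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
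We study parametric state-space models in which a stationary, uniformly elliptic and geometrically ergodic diffusion is observed $n$ times, with step $h_n$, through a smooth emission density. Binary and count data are included, and the same parameter may enter both the dynamics and the emission law. We impose growth conditions and assume that local means of the data identify the hidden state. The sampling need only satisfy $h_n\to0$ and $nh_n\to\infty$. Near each point of an open dense set of parameters, the model reduces to a triangular normal form and is locally asymptotically normal. If it is locally identifiable, each coordinate of the normal form has optimal rate $n^{1/2}$, $n^{1/2}h_n^{1/4}$ or $(nh_n)^{1/2}$, according as it moves the family of emission laws, the diffusion metric on that family, or only the drift. We compute the information and construct an estimator, local in the parameter, which attains the bound without filtering.
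\end{abstract}

\section{Introduction}

Let $X$ be the stationary solution in $\R^d$ of
\begin{align}\label{sde}
\dd X_t=b(X_t,\theta)\dd t+a(X_t,\theta)\dd w_t,
\end{align}
where $w$ is a $d$-dimensional Wiener process and $\theta$ lies in an open set $\Theta\subset\R^m$. The process is hidden. Given $X$, the data $Y_1,\dots,Y_n$ are independent, take values in an arbitrary measurable space, and satisfy
\begin{align}\label{obs}
Y_i\sim q(y|X_{ih_n},\theta)\,\dd y
\end{align}
for a $\sigma$-finite measure $\dd y$. We call the emission density $q$ the sensor, and we let $h_n\to0$ and $T_n:=nh_n\to\infty$. The question is how fast, and with what variance, each feature of $\theta$ can be estimated.

Nakakita and Uchida \cite{NU17,NU19}, following Favetto \cite{Fa14}, treat the additive sensor $Y_i=X_{ih_n}+\Lambda^{1/2}\epsilon_i$. They estimate the noise variance, the diffusion parameter and the drift parameter in turn from local means, and obtain three different rates and asymptotic independence. With their fastest choice of blocks this requires $nh_n^{3/2}\to0$. Their motivation is that high-frequency sampling should make nonlinear state-space models tractable. Many such models, however, have no additive noise, and their sensors have unknown gains, offsets or loadings. A parameter of this kind is partly a relabelling of the hidden state, so it has no evident place among the three types.

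We show that the three-level structure persists. Suppose that the model is smooth, elliptic and geometrically ergodic, and that local means identify the state; the precise conditions, including those on growth, are (A1)--(A5) below. The laws $q(\cdot|x,\theta)$, $x\in\R^d$, then form a $d$-dimensional manifold, on which the hidden process moves as a diffusion. Near every point of an open dense subset of $\Theta$ at which the model is locally identifiable, there are coordinates $\theta=(\gamma,\alpha,\beta)$ with the following properties.
\begin{center}
\begin{tabular}{c|l|c}
coordinate & what it determines & optimal rate\\\hline
$\gamma$ & the manifold of emission laws & $n^{1/2}$\\
$\alpha$ & given $\gamma$, the diffusion metric on that manifold & $n^{1/2}h_n^{1/4}$\\
$\beta$ & given $(\gamma,\alpha)$, the drift on that manifold & $(nh_n)^{1/2}$
\end{tabular}
\end{center}
In these coordinates we prove local asymptotic normality (LAN) with an explicit block-diagonal information matrix. We also construct an estimator on a neighbourhood of the point which attains the bound. No further relation between $n$ and $h_n$ is needed.

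As an illustration, let $\dd X_t=-\theta_3X_t\dd t+\dd w_t$ with $\theta_3>0$, and let $Y_i$ be a single bit with success probability $s(x)=1/(1+e^{-\theta_1-\theta_2x})$, $\theta_2>0$. The gain and the offset both belong to the sensor, but neither has rate $n^{1/2}$. Efficient estimators satisfy
\begin{align}\label{bit}
n^{1/2}h_n^{1/4}(\tilde\theta_2-\theta_2)\cl N\Big(0,\frac{2\theta_2}{\E\sqrt{s(X_0)(1-s(X_0))}}\Big),\qquad
T_n^{1/2}(\tilde\theta_1-\theta_1)\cl N\Big(0,\frac{\theta_2^2}{\theta_3^2}\Big).
\end{align}

For a fixed step, likelihood theory for hidden Markov models is developed in \cite{BRR98,JP99}, where the information is a limit involving the filter. At high frequency, Gobet \cite{Go02} proves LAN for directly observed ergodic diffusions. With additive Gaussian noise on a fixed interval, Gloter and Jacod \cite{GJ01} prove LAN for a deterministic diffusion coefficient. Ogihara \cite{O18} covers constant coefficients with nonsynchronous sampling and leaves general diffusions open. Efficient spectral estimators for additive noise are due to Rei\ss\ \cite{R11} and Bibinger et al.\ \cite{BHMR14}. See \cite{Ku19} for a hidden Ornstein--Uhlenbeck process in small white noise, and \cite{ST23,Fr26} for fractional signals. Li and Mykland \cite{LM07} allow a general observation kernel and show that a noise-robust estimator then targets the volatility of the conditional mean. We know of no LAN theorem or classification of rates for \eqref{sde}--\eqref{obs}.

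Several ingredients are borrowed. Revealing the hidden state at the ends of long blocks comes from \cite{GJ01,GG08}, the Malliavin representation of the score from \cite{Go02}, and the sine statistics from \cite{R11,BHMR14}. The role of the emission score in high-frequency filtering goes back to Nelson and Foster \cite{NF94}. That local covariances reveal an unknown observation map is an idea of Singer and Coifman \cite{SC08}. Our bias corrections are analogous to those for incidental parameters \cite{HN04} and to indirect inference \cite{GMR93}. The new steps are the reduction to normal form and the proof that the score of the hidden model is asymptotically a function of local statistics. The latter uses integration by parts along the hidden path with the data held fixed, and needs no estimate of the filter.

Section 2 lists the notation and assumptions. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in Section 6.

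\section{Local means, notations and assumptions}

\subsection{Local means}
Put $p_n=\lfloor h_n^{-1/2}\rfloor$ and $\Delta_n=p_nh_n$. For a vector-valued statistic $\Phi$, the local mean over the $l$-th block is
\begin{align*}
\bar\Phi_l=\frac1{p_n}\sum_{i=(l-1)p_n+1}^{lp_n}\Phi(Y_i).
\end{align*}
Over one block, the movement of $X$ and the sampling error of $\bar\Phi_l$ are both of order $\Delta_n^{1/2}$. We join $L\ge4$ consecutive blocks into a \emph{segment}; there are $k_n=\lfloor n/(Lp_n)\rfloor$ complete segments. The first block of each segment locates the state, and the other blocks are analysed around that location.

\subsection{Notations and assumptions}
We use the following notation.
\begin{enumerate}
\item $A^{\otimes2}=AA^T$, $A[B]=\tr(AB^T)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The constant $C$ may change from line to line. All bounds are locally uniform in the parameters.
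\item $c=a^{\otimes2}$, and we take $a=c^{1/2}$. The generator of $X$ is $\A=\frac12c[\partial_x^2]+b\cdot\partial_x$, its semigroup is $P_t^\theta$ and its invariant law is $\nu_\theta$. The law of the data is $P_{n,\theta}$.
\item We fix a weight $\varpi(x)=\langle x\rangle$. If $a$ is bounded, $\varpi(x)=e^{\langle x\rangle}$ may be used instead. A function is \emph{moderate} if it is bounded by $C\varpi^C$.
\item $\ell=\log q$, and $\E[\cdot|x]$ is the integral against $q(y|x,\theta)\dd y$. The Fisher information about the state is $G=\E[(\partial_x\ell)^{\otimes2}|x]$, and $\Sigma_\omega=c+\omega^2G^{-1}$.
\item For $u\in\R^m$ let $\partial_u=u\cdot\partial_\theta$, and define
\begin{align*}
\zeta_u&=G^{-1}\E[\partial_x\ell\,\partial_u\ell|x],&
c_u^*&=\partial_uc-(\zeta_u\cdot\partial_x)c+(\partial_x\zeta_u)c+c(\partial_x\zeta_u)^T,\\
\ell_u^\perp&=\partial_u\ell-\zeta_u\cdot\partial_x\ell,&
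b_u^*&=\partial_ub-(\partial_xb)\zeta_u+\A\zeta_u.
\end{align*}
Thus $\zeta_u$ is the displacement of the state which best imitates the change of the sensor. The terms $c_u^*$ and $b_u^*$ are the changes of the coefficients once that displacement is absorbed into the state.
\item $V_0=\R^m$, and the following subspaces depend on $\theta$:
\begin{align*}
V_1=\{u:\ell^\perp_u\equiv0\},\qquad V_2=\{u\in V_1:c_u^*\equiv0\},\qquad V_3=\{u\in V_2:b_u^*\equiv0\}.
\end{align*}
Here $\equiv0$ means for every $x$ and almost every $y$. A point of $\Theta$ is \emph{regular} if the three dimensions are constant near it.
\item The quadratic form $\I_i$ on $V_{i-1}$ is given by
\begin{gather*}
\I_1(u)=\nu_\theta\big(\E[(\ell_u^\perp)^2|\cdot]\big),\qquad
\I_3(u)=\nu_\theta\big(c^{-1}[(b_u^*)^{\otimes2}]\big),\\
\I_2(u)=\nu_\theta\Big(\frac1{2\pi}\int_0^\infty\tr\{(\Sigma_\omega^{-1}c_u^*)^2\}\dd\omega\Big)
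=\nu_\theta\Big(\frac14\sum_{j,l}\frac{\kappa_j\kappa_l}{\kappa_j+\kappa_l}E_{jl}^2\Big).
\end{gather*}
Here $\kappa_1^2,\dots,\kappa_d^2$ are the eigenvalues of $aGa$, with $\kappa_j>0$, and $E_{jl}$ are the entries of $a^{-1}c_u^*a^{-1}$ in an orthonormal eigenbasis.
\end{enumerate}

Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] $a$ and $b$ are $C^\infty$ in $(x,\theta)$ and all their derivatives have polynomial growth. The functions $\partial_xa$, $\partial_xb$ and $a^{-1}$ are bounded.
\item[(A2)] $X_0\sim\nu_\theta$. For each $r>0$ there is $C$ such that $\nu_\theta(\varpi^r)\le C$ and $|P_t^\theta f-\nu_\theta(f)|\le Ce^{-t/C}\varpi^C$ whenever $|f|\le\varpi^r$.
\item[(A3)] $q>0$ and $\ell$ is $C^\infty$ in $(x,\theta)$. For each $r>0$ and each derivative $\partial\ell$ of order at least one,
\begin{align*}
\int|\partial\ell(y|x',\theta')|^rq(y|x,\theta)\dd y\le C\varpi(x)^C\varpi(x')^C.
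\end{align*}
\item[(A4)] There is an $\R^{d'}$-valued statistic $\Phi$ with $\E[|\Phi|^r|x]$ moderate for all $r$, whose mean $\mu(x,\theta)=\E[\Phi|x]$ has a smooth left inverse. That is, $\Pi(\mu(x,\theta),\theta)=x$ for a $C^\infty$ map $\Pi$ defined on an open set containing all the points $(\mu(x,\theta),\theta)$.
\item[(A5)] Near the regular point under consideration, for every smooth field $u(\theta)\in V_1(\theta)$, all derivatives of $\zeta_u$ have polynomial growth and $|\partial_x^j\zeta_u|\le C\langle x\rangle^{1-j}$ for $0\le j\le3$.
\item[(AH)] $h_n\to0$ and $nh_n\to\infty$.
\end{enumerate}

\begin{remark}
Given (A1), the bounds in (A2) hold for both weights if $a$ is bounded and $x\cdot b\le C-|x|^2/C$, by Harris' theorem \cite{HM11}. Condition (A5) holds when $\zeta_u$ is affine in $x$ outside a compact set. Condition (A4) is the substantial one, since it excludes unobserved coordinates. It implies $G>0$, because $\partial_x\mu=\E[\Phi(\partial_x\ell)^T|x]$ is injective. We need no lower bound on $G$ at infinity.

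By (A3), (A4) and the H\"older and Sobolev inequalities, the integral against $q(y|x,\theta)\dd y$ of a polynomial in $\Phi$ and the derivatives of $\ell(y|x',\theta')$ can be differentiated under the integral sign. All its derivatives are bounded by $C\varpi(x)^C\varpi(x')^C$. We use this without further comment.
\end{remark}

\section{Main results}

\subsection{Normal form}
We say that the model is in normal form if the following holds; any of the three blocks may be empty.
\begin{enumerate}
\item[(NF)] $\theta=(\gamma,\alpha,\beta)$, $q=q(y|x,\gamma)$, $c=c(x,\gamma,\alpha)$ and $b=b(x,\gamma,\alpha,\beta)$.
\end{enumerate}
In that case we put
\begin{align*}
R_n=\mathrm{diag}\big(n^{1/2}I,\ n^{1/2}h_n^{1/4}I,\ (nh_n)^{1/2}I\big),\qquad \I(\theta)=\mathrm{diag}(\I_1,\I_2,\I_3),
\end{align*}
where the blocks of $\I$ are the matrices of the three forms in the coordinates $\gamma$, $\alpha$ and $\beta$ respectively. In the last two blocks $\zeta_u=0$, so that $c_u^*=\partial_uc$ and $b_u^*=\partial_ub$.

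\begin{theorem}\label{thmNF}
Under (A1)--(A4), the regular points form an open dense subset of $\Theta$. Let $\theta^\circ$ be regular and assume (A5).
\begin{enumerate}
\item[(i)] Near $\theta^\circ$ there are smooth coordinates $(\gamma,\alpha,\beta)$ with $V_1=\{\dd\gamma=0\}$ and $V_2=\{\dd\gamma=0,\dd\alpha=0\}$.
\item[(ii)] There are diffeomorphisms $\varphi_\theta$ of $\R^d$ such that the model with hidden state $\varphi_\theta(X_t)$ satisfies (A1)--(A4) and (NF). The laws $P_{n,\theta}$, the spaces $V_i$ and the forms $\I_i$ are unchanged.
\item[(iii)] If $V_3(\theta^\circ)=\{0\}$, then $\I$ is positive definite near $\theta^\circ$. Otherwise there is a non-constant curve through $\theta^\circ$ along which $P_{n,\theta}$ is constant for every $n$.
\end{enumerate}
\end{theorem}

\subsection{Local asymptotic normality}
\begin{theorem}\label{thmLAN}
Assume (A1)--(A4), (NF) and (AH), and let $\theta^\star\in\Theta$. There are statistics $Z_n$ such that under $P_{n,\theta^\star}$, for every bounded sequence $u_n$,
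\begin{align*}
\log\frac{\dd P_{n,\theta^\star+R_n^{-1}u_n}}{\dd P_{n,\theta^\star}}=u_n^TZ_n-\frac12u_n^T\I(\theta^\star)u_n+o_P(1),\qquad Z_n\cl N(0,\I(\theta^\star)).
\end{align*}
Without (NF), the same holds under (A5) near every regular point, in the coordinates of Theorem \ref{thmNF}.
\end{theorem}

\begin{remark}
Regularity cannot be dropped. Take $\dd X_t=(\theta-X_t)\dd t+\dd w_t$ and additive Gaussian noise of variance $1+\theta^2$. At $\theta=0$ we have $V_2=\R$. The noise variance can be estimated with error $O_P(n^{-1/2}+h_n)$, so $\theta=T_n^{-1/2}$ is consistently distinguishable from $0$ when $nh_n^2\to0$.
\end{remark}

\subsection{Adaptive estimation}
Assume (NF) and fix a closed ball $\Theta'\subset\Theta$. Freezing $(\alpha,\beta)$ at its centre, we may take $\Pi=\Pi(z,\gamma)$.

Choose $\chi=\chi_L\in C_c^\infty(\R^d;[0,1])$ such that $|G^{-1}|\le L$ on its support for all $\theta\in\Theta'$, and such that $\chi_L=1$ on any given compact set for large $L$. Multiplying $\chi\circ\Pi$ by a cut-off, we obtain a smooth function $\bar\chi(z,\gamma)$, compactly supported in the domain of $\Pi$, with $\bar\chi(\mu(x,\gamma),\gamma)=\chi(x)$ on $\R^d\times\Theta'$.

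Let $\ell^\perp$ be the vector of the $\ell_u^\perp$ in the $\gamma$ directions, and set
\begin{gather*}
\psi=G^{-1}\partial_x\ell,\qquad H_f(x)=\int f(y|x)\,\partial_x^2q(y|x)\dd y,\qquad
\Lambda(x)=\partial_z\Pi\,\mathrm{Var}(\Phi|x)\,(\partial_z\Pi)^T,\\
Q_\omega(v)=\tfrac12\big(\Sigma_\omega^{-1}\,\partial_\alpha c\,\Sigma_\omega^{-1}\big)[v^{\otimes2}-\Sigma_\omega].
\end{gather*}
Here $\partial_z\Pi$ is evaluated at $\mu(x,\gamma)$, and $H_f$ and $Q_\omega$ are read componentwise in $f$ and $\alpha$.

Let $\omega_j=\pi j/(L-1)$. Define functions on $[0,L]$ which vanish on $[0,1]$ and are given on $[1,L]$ by
\begin{align*}
e_0(t)=\min(t-1,\,1,\,L-t),\qquad e_j(t)=\Big(\frac2{L-1}\Big)^{1/2}\sin\omega_j(t-1),\quad j\ge1.
\end{align*}
On the first segment put $\hat x=\Pi(\bar\Phi_1,\gamma)$, $\hat\chi=\bar\chi(\bar\Phi_1,\gamma)$ and
\begin{align*}
\hat\eta(e)=-\Delta_n^{-1/2}\sum_{i=p_n+1}^{Lp_n}\Big\{e\Big(\frac i{p_n}\Big)-e\Big(\frac{i-1}{p_n}\Big)\Big\}\psi(Y_i|\hat x).
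\end{align*}
Define $F(\theta)=(F^1,F^2,F^3)$ to be $0$ if $\hat\chi=0$. Otherwise, with all coefficients evaluated at $(\hat x,\theta)$, let
\begin{align*}
F^1&=\hat\chi\,\Delta_n^{1/2}\Big\{\sum_{i=p_n+1}^{Lp_n}\ell^\perp(Y_i|\hat x)-\frac{L-1}2H_{\ell^\perp}\Big[\Lambda+\Big(\frac L2-\frac16\Big)c\Big]\Big\},\\
F^2&=\hat\chi\sum_{j=1}^{L^2}Q_{\omega_j}(\hat\eta(e_j)),\\
F^3&=\hat\chi\,(\partial_\beta b)^Tc^{-1}\Big\{\hat\eta(e_0)-(L-2)\Delta_n^{1/2}\Big(b+\frac12H_\psi[c]\Big)\Big\}.
\end{align*}
Let $F_j(\theta)$ be the same statistic on the $j$-th segment. The estimating function is
\begin{align}\label{Psi}
\Psi_{n,L}(\theta)=(k_nL)^{-1/2}\sum_{j=1}^{k_n}\big\{F_j(\theta)-\E_\theta F(\theta)\big\}.
\end{align}
The centring is an expectation over one stationary segment and does not involve the data.

\begin{theorem}\label{thmEst}
Assume (A1)--(A4), (NF) and (AH). Let $\theta^\circ$ be interior to $\Theta'$ with $\I(\theta^\circ)>0$. For each sufficiently large $L$ there is an open ball $\Theta_0\ni\theta^\circ$ such that the following hold under $P_{n,\theta_n}$ whenever $\theta_n\to\theta^\star\in\Theta_0$.
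\begin{enumerate}
\item[(i)] With probability tending to one, $\Psi_{n,L}$ has a zero in $\Theta_0$. Any measurable choice $\hat\theta_n$ of such a zero satisfies
\begin{align*}
R_n(\hat\theta_n-\theta_n)\cl N\big(0,\J_L^{-1}\V_L(\J_L^{-1})^T(\theta^\star)\big).
\end{align*}
The matrices $\J_L$ and $\V_L$ are defined in \eqref{JV}, and both tend to $\I$ as $L\to\infty$.
\item[(ii)] There is a sequence $L_n\to\infty$, not depending on $(\theta_n)$, such that $\tilde\theta_n=\hat\theta_n+R_n^{-1}\I(\hat\theta_n)^{-1}\Psi_{n,L_n}(\hat\theta_n)$ satisfies
\begin{align*}
R_n(\tilde\theta_n-\theta_n)\cl N\big(0,\I(\theta^\star)^{-1}\big).
\end{align*}
\item[(iii)] If $nh_n^{3/2}\to0$, then (i) and (ii) remain true with the centring omitted from \eqref{Psi}.
\end{enumerate}
\end{theorem}

\begin{remark}
In case (iii) the equations are explicit and triangular. One solves the first for $\gamma$, the second for $\alpha$ and the third for $\beta$, as in the adaptive scheme of \cite{NU17}.
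\end{remark}

The next result is stated in the original parametrisation.

\begin{corollary}\label{cor}
Assume (A1)--(A5) and (AH), and let $\theta^\circ$ be regular with $V_3(\theta^\circ)=\{0\}$. Let $g$ be a smooth real function near $\theta^\circ$, and let $\tilde\theta_n$ be constructed in the normal form.
\begin{enumerate}
\item[(i)] Let $i\in\{1,2,3\}$. Suppose that $\dd g$ vanishes on $V_i(\theta)$ for all $\theta$ near $\theta^\circ$, but not on $V_{i-1}(\theta^\circ)$. Then under $P_{n,\theta^\circ}$,
\begin{align*}
n^{1/2}h_n^{(i-1)/4}\big(g(\tilde\theta_n)-g(\theta^\circ)\big)\cl N(0,\sigma^2),\qquad
\sigma^2=\sup_{u\in V_{i-1}\setminus V_i}\frac{(\partial_ug)^2}{\I_i(u)}.
\end{align*}
At this rate, the limit law of any regular estimator of $g$ is a convolution with $N(0,\sigma^2)$.
\item[(ii)] If $g(\theta)$ depends only on the isometry class of the Riemannian manifold $(\R^d,c(\cdot,\theta)^{-1})$, then $g(\tilde\theta_n)-g(\theta^\circ)=O_P(n^{-1/2}h_n^{-1/4})$.
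\item[(iii)] If $c$ does not depend on $\theta$, then $V_2$ has dimension at most $d(d+1)/2$ modulo the directions in which $\partial_u\ell\equiv0$. If the metric $c^{-1}$ has no non-zero Killing field, this dimension is zero.
\end{enumerate}
\end{corollary}

By (ii), smooth curvature invariants keep at least the middle rate even when the calibration of the sensor is unknown. By (iii), when $c$ is known, a sensor parameter can be as slow as a drift parameter only if it imitates a symmetry of the metric.

\section{Examples}

\subsection{Case of additive noise}
Let $Y_i=X_{ih_n}+\Lambda^{1/2}\epsilon_i$ with $\Lambda>0$. Suppose that the standardised noise has all moments and a smooth positive density whose logarithm has derivatives of polynomial growth. Then (A3) and (A4) hold with $\Phi(y)=y$, and $G$ is the Fisher information of the noise for location. For $d=1$,
\begin{align*}
\I_2(u)=\tfrac18\nu_\theta\big((c_u^*/c)^2\sqrt{cG}\big).
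\end{align*}
For constant $c$ and Gaussian noise, the efficient variance for $c$ is $8c^{3/2}\Lambda^{1/2}$, in agreement with \cite{GJ01}. At the same rate, the estimator of \cite{NU17} has variance $\frac94(c^2+4c\Lambda+12\Lambda^2)$. For $c=\Lambda=1$ the two values are $8$ and $38.25$.

An unknown offset added to this sensor has $\zeta=1$ and $c^*=-\partial_xc$. When the dynamics are known, its rate is $n^{1/2}h_n^{1/4}$ unless $c$ is constant, and $T_n^{1/2}$ in that case.

\subsection{Case of binary data}
In the example of the introduction, $\Phi(y)=y$ satisfies (A4) and $V_1=\R^3$. We have
\begin{align*}
G=\theta_2^2s(1-s),\qquad \zeta_u=(u_1+u_2x)/\theta_2,\qquad c_u^*=2u_2/\theta_2.
\end{align*}
Thus $V_2=\{u_2=0\}$, and on this space $b_u^*=\theta_3u_1/\theta_2-u_3x$. Every point is regular, and
\begin{align*}
\I_2(u)=\frac{u_2^2}{2\theta_2}\nu_\theta\big(\sqrt{s(1-s)}\big),\qquad
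\I_3(u)=\frac{\theta_3^2u_1^2}{\theta_2^2}+\frac{u_3^2}{2\theta_3}.
\end{align*}
This gives \eqref{bit}. The efficient variance $2\theta_3$ for $\theta_3$ is the same as under continuous observation of $X$.

\subsection{Case of count data}
Given the state $x$, let $Y$ have $d'>d$ independent Poisson components with vector of log-means $Ax+\rho$. The unknown parameter is $(A,\rho)$, with $A$ of rank $d$. Take $c=I_d$ and $b(x)=-\mathrm{diag}(1,\dots,d)x$. The assumptions hold with the exponential weight and $\Phi(y)=y$.

A direction lies in $V_1$ exactly when it has the form $(AK,Av)$, with $K$ a $d\times d$ matrix and $v\in\R^d$. Then $\zeta_u=Kx+v$ and $c_u^*=K+K^T$. No non-zero infinitesimal Euclidean motion preserves $b$, so $V_3=\{0\}$. All three rates therefore occur within the sensor:
\begin{itemize}
\item the affine plane $A\R^d+\rho$ has $(d'-d)(d+1)$ parameters, of rate $n^{1/2}$;
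\item given the plane, $AA^T$ has $d(d+1)/2$ parameters, of rate $n^{1/2}h_n^{1/4}$;
\item the remaining $d(d+1)/2$ parameters, a rotation and a translation, have rate $T_n^{1/2}$.
\end{itemize}

\section{Conclusion}
The separation into noise, diffusion and drift parameters used in \cite{NU17} has a counterpart in every model satisfying (A1)--(A5) near a regular point. The equation in which a parameter appears does not determine its rate. The rate is determined by what the parameter changes once the hidden state is relabelled, and the efficient variances can be computed and attained without a filter.

The results have limits. The sensor is parametric and must identify the whole state, and non-regular points are covered only if the model is already in normal form. The estimator is local in the parameter, and the proof gives no explicit growth rate for $L_n$. We have not studied its finite-sample behaviour.

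\section{Proofs}
In Sections 6.1--6.5 we assume (A1)--(A4), (NF) and (AH). All parameters lie in $\Theta'$ and $L$ is fixed unless stated otherwise. We add some notation.
\begin{enumerate}
\item We drop the index $n$ from $h,p,k,\Delta,T$, take $n$ so large that $L\Delta\le1$, and put $\eps=\Delta^{1/2}$ and $D=\mathrm{diag}(\eps^{-1}I,I,\eps I)$. Then
\begin{align*}
p\eps^2=1+O(\eps^2),\qquad kL\sim T/\eps^2,\qquad (kL)^{1/2}DR_n^{-1}\to I.
\end{align*}
\item $\E_{\theta,x}$ is the expectation given $X_0=x$. A random variable is $O(\delta)$ if, for every $r$, its $L^r$ norm under this law is at most $C\delta\varpi(x)^C$. The constant may depend on $r$ and $L$.
\item Derivatives of $\ell$ at $(Y_i|X_{ih},\gamma)$ carry the index $i$.
\item $g(x,\theta,\theta')=\E_{\theta,x}F(\theta')$, and $\tilde F(\theta')=F(\theta')-g(X_0,\theta,\theta')$ when the true parameter is $\theta$.
\end{enumerate}

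\subsection{Integration by parts on a segment}
Write $X_{t\Delta}=x+\eps\xi_t$ for $0\le t\le L$. For a Wiener process $W$,
\begin{align*}
\dd\xi_t=\eps b(x+\eps\xi_t,\theta)\dd t+a(x+\eps\xi_t,\theta)\dd W_t,\qquad\xi_0=0.
\end{align*}
Let $J_t$ be the derivative of this flow with respect to its starting point.

We use the following standard consequences of (A1); see \cite{Ku90} and \cite[Chapter 2]{Nu06}. The solution is $C^1$ in $\theta$ in every $L^r$, and $\sup_{t\le1}\varpi(X_t)=O(1)$. The processes $\xi$, $J$, $J^{-1}$, $\partial_\gamma\xi$, $\partial_\alpha\xi$, $\eps^{-1}\partial_\beta\xi$ and their first Malliavin derivatives are $O(1)$ uniformly in time. They are $L^r$-continuous in $(\eps,\theta)$, including at $\eps=0$, where
\begin{align}\label{frozen}
\xi=aW,\qquad J=I,\qquad\partial_\alpha\xi=(\partial_\alpha a)W,\qquad\eps^{-1}\partial_\beta\xi_t=t\,\partial_\beta b.
\end{align}

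Let $\phi:[0,L]\to\R^d$ be smooth with $\phi(0)=0$, and put $v_t=a^{-1}(X_{t\Delta},\theta)J_t\phi'(t)$. Denote by $\nabla_\phi$ the Malliavin derivative in the adapted direction $v$, with the $Y_i$ held fixed. Then $\nabla_\phi\xi_t=J_t\phi(t)$. Define
\begin{align*}
\Xi(\phi)=\int_0^Lv_t\cdot\dd W_t-\eps\sum_{i=1}^{Lp}\partial_x\ell_i\cdot J_{i/p}\phi(i/p),\qquad
\delta(\Gamma,\phi)=\Gamma\,\Xi(\phi)-\nabla_\phi\Gamma.
\end{align*}
Here $\Gamma$ is either a functional of $W$ lying in every Malliavin space $\mathbb D^{1,r}$, or a linear combination of components of the $\partial_x\ell_i$.

Let $\phi_l(t)=t\mathbf e_l/L$, where $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis. Define the random vector $S=(S^1,S^2,S^3)$ by
\begin{align}\label{weight}
u^TDS=\sum_{i=1}^{Lp}\big(\partial_u\ell_i+\eps\,\partial_x\ell_i\cdot\partial_u\xi_{i/p}\big)+\sum_{l=1}^d\delta\big((J_L^{-1}\partial_u\xi_L)^l,\phi_l\big).
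\end{align}

\begin{proposition}\label{proIBP}
Let $f=f(Y_1,\dots,Y_{Lp},\xi_L)$ be measurable with $\sup_\theta\E_{\theta,x}f^2<\infty$.
\begin{enumerate}
\item[(i)] If $\phi(L)=0$, then $\E_{\theta,x}[f\,\delta(\Gamma,\phi)]=0$.
\item[(ii)] $S=O(1)$ and $\E_{\theta,x}S=0$. With $\theta_t=\theta+tu$,
\begin{align*}
\E_{\theta_1,x}f-\E_{\theta_0,x}f=\int_0^1\E_{\theta_t,x}[f\,u^TDS]\dd t.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Given $W$, the vectors $(\partial_\gamma\ell_i,\partial_x\ell_i)$ are independent and centred, with moderate moments. Rosenthal's inequality, (NF) and the bounds above give $S=O(1)$.

Suppose first that $f$ is bounded and has a bounded continuous derivative $\partial_\xi f$ in its last argument. Integrating $f\,\Gamma\prod_iq(y_i|x+\eps\xi_{i/p})$ over $y_1,\dots,y_{Lp}$ gives a functional $\Gamma'$ of $W$ in $\mathbb D^{1,2}$. The duality formula $\E\nabla_\phi\Gamma'=\E[\Gamma'\int v\cdot\dd W]$ and the chain rule give
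\begin{align}\label{ibp}
\E_{\theta,x}[\Gamma\,\partial_\xi f\cdot J_L\phi(L)]=\E_{\theta,x}[f\,\delta(\Gamma,\phi)].
\end{align}
This proves (i) for such $f$. Direct differentiation gives
\begin{align*}
\partial_u\E_{\theta,x}f=\E_{\theta,x}\Big[\partial_\xi f\cdot\partial_u\xi_L+f\sum_i\big(\partial_u\ell_i+\eps\,\partial_x\ell_i\cdot\partial_u\xi_{i/p}\big)\Big].
\end{align*}
Since $\partial_u\xi_L=\sum_l(J_L^{-1}\partial_u\xi_L)^lJ_L\phi_l(L)$, identity \eqref{ibp} turns the right-hand side into $\E_{\theta,x}[f\,u^TDS]$. Taking $f=1$ shows that $S$ is centred. Both identities extend to bounded measurable $f$ by a monotone class argument, and then to general $f$ by truncation.
\end{proof}

\subsection{Consequences of ergodicity}
\begin{lemma}\label{lemErg}
(i) If $|f|\le\varpi^r$, then $|\nu_\theta(f)-\nu_{\theta'}(f)|\le C|\theta-\theta'|$.

(ii) Let $U_j$ be a fixed functional $U$ evaluated on the $j$-th segment, and let $\bar U(x)=\E_{\theta,x}U$. For $r\ge2$, under the stationary law,
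\begin{align*}
\Big\|\frac1k\sum_{j=1}^k(U_j-\E_\theta U)\Big\|_r\le Ck^{-1/2}\|U-\bar U(X_0)\|_r+CT^{-1/2}\|\bar U(X_0)\|_{2r}.
\end{align*}
\end{lemma}

\begin{proof}
(i) By (A2), $\tilde f=\sum_{j\ge0}(P_j^{\theta'}f-\nu_{\theta'}(f))$ is moderate and solves $\tilde f-P_1^{\theta'}\tilde f=f-\nu_{\theta'}(f)$. Hence
\begin{align*}
\nu_\theta(f)-\nu_{\theta'}(f)=\nu_\theta(P_1^\theta\tilde f-P_1^{\theta'}\tilde f).
\end{align*}
The proof of Proposition \ref{proIBP}(ii), with $\eps=L=1$ and no observations, bounds the integrand by $C\varpi^C|\theta-\theta'|$.

(ii) The variables $U_j-\bar U(X_{(j-1)L\Delta})$ are martingale differences, and Burkholder's inequality gives the first term. Collect the remaining summands into groups of $\lceil1/(L\Delta)\rceil$ consecutive terms. There are of order $T$ groups, and by (A2) they form an exponentially strongly mixing sequence. Rosenthal's inequality for such sequences \cite[Section 1.4]{Do94} bounds the $L^r$ norm of a centred sum of $N$ terms by $CN^{1/2}$ times their largest $L^{2r}$ norm. This gives the second term.
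\end{proof}

\subsection{Characteristics of the local statistics}
\begin{lemma}\label{lemLoc}
Let $\theta$ be the true parameter, and let $\partial$ be any derivative in $\theta'$, possibly of order zero.
\begin{enumerate}
\item[(i)] $\tilde F(\theta')=O(1)$. Moreover, $\partial F^1(\theta')=O(\eps^{-1})$ and $\partial\partial_\alpha F^1(\theta')=O(\eps)$, while $\partial F^2(\theta')$ and $\partial F^3(\theta')$ are $O(1)$ and $\E_{\theta,x}\partial F^3(\theta')=O(\eps)$.
\item[(ii)] $g(x,\theta,\theta)=O(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be generated by $(X_t)_{t\le\Delta}$ and $Y_1,\dots,Y_p$. It\^o's formula and Rosenthal's inequality show that, for $i\le Lp$,
\begin{align}\label{basic}
(X_{ih}-x,\ \bar\Phi_1-\mu(x,\gamma))\text{ is }O(\eps)\text{ and has mean }O(\eps^2).
\end{align}
Every function of $\hat x$ occurs multiplied by $\hat\chi$ or one of its derivatives. The product is a smooth compactly supported function of $\bar\Phi_1$, so all Taylor remainders below have moderate bounds.

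\medskip\noindent\textbf{(Step 1):} We treat $F^1$. Put
\begin{align*}
K_1(x',z)=\bar\chi(z,\gamma')\int\ell^\perp(y|\Pi(z,\gamma'),\gamma')\,q(y|x',\gamma)\dd y.
\end{align*}
Given $\mathcal H$ and $X$, the variables $\hat\chi\ell^\perp(Y_i|\hat x)-K_1(X_{ih},\bar\Phi_1)$, $i>p$, are independent and centred. Thus $\eps$ times their sum is $O(1)$.

Suppose that $\gamma'=\gamma$. Since $\ell^\perp$ is orthogonal to $1$ and to $\partial_x\ell$, the integral equals $\frac12H_{\ell^\perp}[(x'-\Pi(z,\gamma))^{\otimes2}]$ up to third-order terms. Hence $K_1$ and its gradient vanish at $(x,\mu(x,\gamma))$. For general $\gamma'$ the gradient there is therefore $O(|\gamma-\gamma'|)$, and \eqref{basic} gives
\begin{align}\label{K1}
\eps\sum_{i>p}K_1(X_{ih},\bar\Phi_1)=\eps(L-1)pK_1(x,\mu(x,\gamma))+O(|\gamma-\gamma'|+\eps).
\end{align}
The first term on the right is deterministic, so $\tilde F^1=O(1)$. The bounds on the derivatives of $F^1$ are immediate, because only the correction term depends on $\alpha'$.

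Now let $\theta'=\theta$. Since $\partial_z\Pi\,\partial_x\mu=I$, the linear part of $X_{ih}-\hat x$ is
\begin{align*}
\eps a\Big(W_{i/p}-\frac1p\sum_{l\le p}W_{l/p}\Big)-\frac{\partial_z\Pi}p\sum_{l\le p}\{\Phi(Y_l)-\mu(X_{lh},\gamma)\}+O(\eps^2)
\end{align*}
for $x$ in the support of $\chi$. Its second moment is $\eps^2\{(i/p-2/3)c+\Lambda\}+O(\eps^3)$. A second-order expansion of $K_1$ thus gives, for every $x$,
\begin{align*}
\eps\sum_{i>p}\E_{\theta,x}K_1(X_{ih},\bar\Phi_1)=\eps\,\chi\,\frac{L-1}2H_{\ell^\perp}\Big[\Lambda+\Big(\frac L2-\frac16\Big)c\Big](x)+O(\eps^2).
\end{align*}
The correction in $F^1$ has the same mean up to $O(\eps^2)$. This proves (ii) for $F^1$.

\medskip\noindent\textbf{(Step 2):} We treat $F^2$ and $F^3$. Given $\mathcal H$, let $\psi^\circ(x')$ and $\Omega(x')$ be the mean and covariance of $\psi(Y|\hat x,\gamma')$ under $q(\cdot|x',\gamma)$. Put $\psi'_i=\psi(Y_i|\hat x)-\psi^\circ(X_{ih})$. For $e=e_j$ we have $e(1)=e(L)=0$, and summation by parts gives
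\begin{align}\label{eta}
\hat\eta(e)=\frac1\eps\sum_{i>p}e\Big(\frac{i-1}p\Big)\{\psi^\circ(X_{ih})-\psi^\circ(X_{(i-1)h})\}-\frac1\eps\sum_{i>p}\Big\{e\Big(\frac ip\Big)-e\Big(\frac{i-1}p\Big)\Big\}\psi'_i.
\end{align}
By It\^o's formula, the first term is an $O(1)$ martingale plus $\eps\A\psi^\circ(X_\Delta)\int e+O(\eps^2)$. The second term is $O(1)$ and is centred given $\mathcal H$ and $X$. So $\hat\eta(e)=O(1)$, and its mean given $\mathcal H$ is $O(\eps)$. The same argument applies to the derivatives of $\psi$, which completes (i).

For smooth $f$ with moderate derivatives, $\E[f(X_t)|\mathcal H]=f(X_\Delta)+O(\eps^2)$ when $\Delta\le t\le L\Delta$. The Riemann sums in \eqref{eta} have error $O(1/p)=O(\eps^2)$. Hence, with norms in $L^2[0,L]$,
\begin{align*}
\E[\hat\eta(e)^{\otimes2}|\mathcal H]=\|e\|^2(\partial_x\psi^\circ a)^{\otimes2}(X_\Delta)+\|e'\|^2\Omega(X_\Delta)+O(\eps^2).
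\end{align*}
If $\theta'=\theta$, then at $x'=\hat x$ we have $\partial_x\psi^\circ=I$, $\Omega=G^{-1}$ and $\A\psi^\circ=b+\frac12H_\psi[c]$. Also $\int e_0=L-2$, while $\|e_j\|=1$ and $\|e_j'\|=\omega_j$ for $j\ge1$. Therefore
\begin{align*}
\E[F^2|\mathcal H]=K_2(X_\Delta,\bar\Phi_1)+O(\eps^2),\qquad\E[F^3|\mathcal H]=\eps K_3(X_\Delta,\bar\Phi_1)+O(\eps^2),
\end{align*}
where $K_2$ and $K_3$ are smooth and vanish at $(x,\mu(x,\gamma))$. Taylor's formula and \eqref{basic} give (ii).
\end{proof}

Fix $(x,\theta)$ and evaluate all coefficients there. Let $\xi=aW$, $M$ and $M^\perp$ be independent Brownian motions with covariances $c$, $G$ and $\E[(\ell^\perp)^{\otimes2}|x]$. For $e\in H^1[0,L]$ put
\begin{align*}
\eta(e)=\int_0^Le\,\dd\xi-G^{-1}\int_0^Le'\dd M.
\end{align*}
Let $\zeta$ be the matrix with columns $\zeta_u$ in the $\gamma$ directions. A dot denotes the derivative in one component of $\alpha$. Define
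\begin{align*}
S_\infty^1&=M_L^\perp+\zeta^TM_L,\\
S_\infty^2&=\int_0^L\dot a\Big(W_t-\frac tLW_L\Big)\cdot\dd M_t+\frac1LW_L^Ta^{-1}\dot aW_L-\tr(a^{-1}\dot a),\\
S_\infty^3&=(\partial_\beta b)^Tc^{-1}\xi_L,\\
F_\infty&=\chi(x)\Big(M^\perp_L-M_1^\perp,\ \sum_{j=1}^{L^2}Q_{\omega_j}(\eta(e_j)),\ (\partial_\beta b)^Tc^{-1}\eta(e_0)\Big).
\end{align*}

\begin{proposition}\label{proLim}
Let $\theta_n,\theta_n'\to\theta$. Given $X_0=x$ and under $\theta_n$, we have $(S,\tilde F(\theta_n'))\cl(S_\infty,F_\infty)$, with convergence of all moments. The convergence is joint with that of $W$ and, for finitely many smooth $e$ and $\phi$, with
\begin{align*}
\eps\sum_ie(i/p)\partial_x\ell_i\cl\int e\,\dd M,\qquad\Xi(\phi)\cl\int\phi'\cdot c^{-1}\dd\xi-\int\phi\cdot\dd M.
\end{align*}
\end{proposition}

\begin{proof}
Use the same $W$ for every $n$. Given $W$, the vectors $(\partial_x\ell_i,\ \partial_\gamma\ell_i-\zeta(x)^T\partial_x\ell_i)$ are independent and centred. Their covariances converge, uniformly in $i$ and in probability, to that of $(M_1,M_1^\perp)$. Lyapunov's theorem, applied conditionally on $W$, gives the joint convergence of their sums with weights equal to $\eps$ times uniformly convergent $W$-measurable processes. Together with \eqref{frozen} and \eqref{weight}, this identifies the limits of $S$ and $\Xi(\phi)$.

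Next, $\hat x\to x$ and $\hat\chi\to\chi(x)$ in probability. We may replace the centred summands in Step 1 above by $\chi(x)(\partial_\gamma\ell_i-\zeta(x)^T\partial_x\ell_i)$, and $\psi_i'$ by $G(x)^{-1}\partial_x\ell_i$. Indeed, given $\mathcal H$ and $X$, the differences are independent and centred, with variances tending to zero. The random part of \eqref{K1} tends to zero. The first term of \eqref{eta} tends to $\int e\,\dd\xi$, because $\partial_x\psi^\circ\to I$ along the segment. This identifies the limit of $\tilde F$, since $F_\infty$ is centred. All variables are $O(1)$, so their moments converge.
\end{proof}

\subsection{Approximation of the score}
Define
\begin{align}\label{JV}
\J_L(\theta)=\frac1L\nu_\theta\big(\E[F_\infty S_\infty^T]\big),\qquad\V_L(\theta)=\frac1L\nu_\theta\big(\E[F_\infty^{\otimes2}]\big).
\end{align}
Let $\mathcal F$ be generated by $M^\perp$ and all $\eta(e)$, $e\in H^1[0,L]$, and put $\bar S=\E[S_\infty|\mathcal F]$. Note that $F_\infty$ and $\xi_L=\eta(1)$ are $\mathcal F$-measurable.

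\begin{lemma}\label{lemGauss}
As $L\to\infty$, uniformly on $\Theta'$, we have $L^{-1}\nu_\theta(\E|\bar S-F_\infty|^2)\to0$, $\J_L\to\I$ and $\V_L\to\I$. The matrix $\I$ is continuous in $\theta$.
\end{lemma}

\begin{proof}
Let $(\mathsf c_j)_{j\ge0}$ and $(\mathsf s_j)_{j\ge1}$ be the orthonormal cosine and sine bases of $L^2[0,L]$, with frequencies $\lambda_j=\pi j/L$. Put $A_j=\int\mathsf c_j\dd\xi$, $B_j=\int\mathsf s_j\dd M$, $U_0=A_0$ and
\begin{align*}
U_j=\eta(\mathsf c_j)=A_j+\lambda_jG^{-1}B_j,\qquad\Xi_j=\lambda_jc^{-1}A_j-B_j,\qquad j\ge1.
\end{align*}
The Gaussian vectors $U_j$ and $\Xi_j$ are all uncorrelated, hence independent, and $U_j$ has covariance $\Sigma_{\lambda_j}$. The cosine series $e=\sum t_j\mathsf c_j$ of a function in $H^1$ can be differentiated termwise, so $\eta(e)=\sum t_jU_j$. Hence $\mathcal F$ is generated by $M^\perp$ and the $U_j$. Gaussian regression gives
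\begin{align}\label{regr}
A_j=c\Sigma_{\lambda_j}^{-1}U_j+(\text{linear in }\Xi_j),\qquad B_j=\lambda_j\Sigma_{\lambda_j}^{-1}U_j+(\text{linear in }\Xi_j).
\end{align}

For the first component, $M_L=\sum_{j\text{ odd}}(8/L)^{1/2}\lambda_j^{-1}B_j$. Thus $\E[M_L|\mathcal F]$ has covariance $(8/L)\sum_{j\text{ odd}}\Sigma_{\lambda_j}^{-1}$, which is bounded in $L$ for fixed $x$. It follows that $\E|\bar S^1-F^1_\infty|^2=o(L)$. Both $\E|\bar S^1|^2$ and $\E|F^1_\infty|^2$ are at most $L\,\E[|\partial_\gamma\ell|^2|x]$.

For the second component, $\xi_t-t\xi_L/L=\sum_{j\ge1}\lambda_j^{-1}A_j\mathsf s_j(t)$ and $\dot c=\dot aa+a\dot a$. With \eqref{regr}, these give
\begin{align}\label{S2}
S_\infty^2=Q_0(U_0)+\sum_{j\ge1}\lambda_j^{-1}B_j^T\dot aa^{-1}A_j,\qquad\bar S^2=\sum_{j\ge0}Q_{\lambda_j}(U_j).
\end{align}
For $U\sim N(0,\Sigma_\omega)$ we have
\begin{align*}
\E[Q_\omega(U)U^{\otimes2}]=\dot c,\qquad\E Q_\omega(U)^2=\iota(\omega):=\tfrac12\tr\{(\Sigma_\omega^{-1}\dot c)^2\}.
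\end{align*}
Consequently $\E[\bar S^2\eta(e)^{\otimes2}]=\|e\|^2\dot c$, and so $\E[\bar S^2Q_{\omega_j}(\eta(e_j))]=\iota(\omega_j)$. The $\eta(e_j)$, $j\ge1$, are independent with covariances $\Sigma_{\omega_j}$. Therefore
\begin{align*}
\E|\bar S^2-F_\infty^2|^2=\sum_{j\ge0}\iota(\lambda_j)-(2\chi-\chi^2)\sum_{j=1}^{L^2}\iota(\omega_j).
\end{align*}
In the notation of Section 2.2,
\begin{align*}
\iota(\omega)=\frac12\sum_{j,l}\frac{E_{jl}^2\,\kappa_j^2\kappa_l^2}{(\kappa_j^2+\omega^2)(\kappa_l^2+\omega^2)}.
\end{align*}
This is decreasing and integrable on $[0,\infty)$. After division by $L$, both sums over frequencies tend to $\pi^{-1}\int_0^\infty\iota$, and both are bounded by the moderate function $\iota(0)+\int_0^\infty\iota$.

For the third component, $\bar S^3-F_\infty^3=(\partial_\beta b)^Tc^{-1}\eta(1-\chi e_0)$. The vector $\eta(1-\chi e_0)$ has covariance $\|1-\chi e_0\|^2c+2\chi^2G^{-1}$. This is bounded in $L$ for fixed $x$, and it is at most $L$ times a moderate function by the choice of $\chi$.

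The three components of $F_\infty$ are uncorrelated: the first is independent of the others, the second is even in $(W,M)$ and the third is odd. Their covariances, divided by $L$, tend to the integrands of $\I_1$, $\I_2$ and $\I_3$. For fixed $x$, all these limits are uniform and continuous in $\theta$. Dominated convergence and Lemma \ref{lemErg}(i), applied along sequences $\theta_L\to\theta$, give the assertions on $\bar S$, $\V_L$ and $\I$. The assertion on $\J_L$ follows from $\E[F_\infty S_\infty^T]=\E[F_\infty\bar S^T]$.
\end{proof}

Conditional expectations need not pass to a limit in law. The next proposition avoids this problem by realising $S_\infty-\bar S$ as the limit of variables which are exactly orthogonal to the data.

\begin{proposition}\label{proNull}
Fix $\theta^\star$. There are numbers $\delta_L\to0$ and, for each $L$, segment functionals $N=O(1)$ with the following properties. First, $\E_{\theta,x}[fN]=0$ for all $f$ as in Proposition \ref{proIBP}. Secondly, whenever $\theta_n\to\theta^\star$,
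\begin{align*}
\limsup_nL^{-1}\E_{\theta_n}|S-N-\tilde F(\theta^\star)|^2\le\delta_L^2.
\end{align*}
\end{proposition}

\begin{proof}
Work at $\theta^\star$. By \eqref{regr}, \eqref{S2} and the expansion of $M_L$, the difference $S_\infty-\bar S$ is an orthogonal sum over $j\ge1$. Each component of the $j$-th term is a linear combination, with coefficients continuous in $x$, of variables
\begin{align}\label{piece}
\Gamma\,\Xi_j^l-\E[\Gamma\,\Xi_j^l],
\end{align}
where $\Gamma$ is $1$ or a component of $A_j$ or $B_j$. Let $N_\infty$ be the sum of the terms with $j\le K$ if $|x|\le K$, and $0$ otherwise. Since $\E|S_\infty|^2$ is moderate, we can choose $K=K(L)$ such that $\nu_{\theta^\star}(\E|S_\infty-\bar S-N_\infty|^2)\le1$.

Define $N$ by replacing each variable \eqref{piece} with $\delta(\Gamma_n,\mathsf s_j\mathbf e_l)$. Here $\Gamma_n$ is $1$ or the corresponding component of $a(x,\theta^\star)\int\mathsf c_j\dd W$ or of $\eps\sum_i\mathsf s_j(i/p)\partial_x\ell_i$. Then $N=O(1)$. Since $\mathsf s_j(L)=0$, Proposition \ref{proIBP}(i) gives $\E_{\theta,x}[fN]=0$.

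With $\phi=\mathsf s_j\mathbf e_l$, the derivative $\nabla_\phi\Gamma_n$ is zero or a component of
\begin{align*}
a(x,\theta^\star)\int_0^L\mathsf c_jv_t\,\dd t\qquad\text{or}\qquad\eps^2\sum_i\mathsf s_j(i/p)\,\partial_x^2\ell_i\,J_{i/p}\phi(i/p).
\end{align*}
Both converge in probability to constants, the second by the conditional law of large numbers. By Proposition \ref{proLim}, $\delta(\Gamma_n,\phi)$ converges to $\Gamma\Xi_j^l$ minus a constant. It is centred and $O(1)$, so its limit is \eqref{piece}.

Hence $(S,N,\tilde F)$ converges to $(S_\infty,N_\infty,F_\infty)$ with all moments, for each $x$. We integrate over $x$ by dominated convergence and Lemma \ref{lemErg}(i). The claim follows from Lemma \ref{lemGauss}, with $\delta_L^2=2L^{-1}\{1+\nu_{\theta^\star}(\E|\bar S-F_\infty|^2)\}$.
\end{proof}

\subsection{Asymptotic normality of the estimating function}
Write $\Psi_n=\Psi_{n,L}$. Under the true parameter $\theta_n$, put $\Psi^\circ_n(\theta')=\Psi_n(\theta')-\E_{\theta_n}\Psi_n(\theta')$.

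\begin{proposition}\label{proPsi}
Let $\theta_n,\theta_n'\to\theta$. Under $\theta_n$ the following hold.
\begin{enumerate}
\item[(i)] $\E_{\theta_n}\Psi_n(\theta_n')=(\J_L(\theta)+o(1))R_n(\theta_n-\theta_n')$.
\item[(ii)] If $R_n(\theta_n-\theta_n')$ is bounded, then $\Psi_n^\circ(\theta_n')-(kL)^{-1/2}\sum_j\tilde F_j(\theta_n')\to0$ in $L^2$, and $\Psi_n^\circ(\theta_n')\cl N(0,\V_L(\theta))$.
\item[(iii)] $|\Psi_n^\circ(\theta')-\Psi_n^\circ(\theta_n)|\le O_P(T^{-1/2})\,|R_n(\theta'-\theta_n)|$ uniformly in $\theta'\in\Theta'$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\theta_{n,t}=\theta_n'+t(\theta_n-\theta_n')$. Since $S$ is centred, Proposition \ref{proIBP}(ii) gives
\begin{align}\label{shift}
g(x,\theta_n,\theta_n')-g(x,\theta_n',\theta_n')=\int_0^1\E_{\theta_{n,t},x}[\tilde F(\theta_n')S^T]\dd t\ D(\theta_n-\theta_n').
\end{align}
The matrix is moderate and converges by Proposition \ref{proLim}. The integral of \eqref{shift} against $\nu_{\theta_n}$ is therefore $L(\J_L+o(1))D(\theta_n-\theta_n')$. By Lemmas \ref{lemErg}(i) and \ref{lemLoc}(ii),
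\begin{align*}
|(\nu_{\theta_n}-\nu_{\theta_n'})(g(\cdot,\theta_n',\theta_n'))|\le C\eps^2|\theta_n-\theta_n'|\le C\eps|D(\theta_n-\theta_n')|.
\end{align*}
Add the two contributions and multiply by $(k/L)^{1/2}$.

(ii) By \eqref{shift} and Lemma \ref{lemLoc}(ii), $g(x,\theta_n,\theta_n')=O(\eps^2+k^{-1/2})$. Lemma \ref{lemErg}(ii) bounds the $L^2$ norm of the difference by
\begin{align*}
Ck^{1/2}T^{-1/2}(\eps^2+k^{-1/2})\le C(\eps+T^{-1/2})\to0.
\end{align*}
Only the fluctuation of the bias enters here, which is why (AH) suffices. The $\tilde F_j$ are martingale differences with bounded fourth moments. The average of their conditional covariances tends to $L\V_L$, by Lemma \ref{lemErg} and Proposition \ref{proLim}. The martingale central limit theorem applies.

(iii) Let $U(\theta')=k^{-1}\sum_j\{F_j(\theta')-\E_{\theta_n}F(\theta')\}$. Only $F^3$ depends on $\beta'$. By Lemmas \ref{lemErg}(ii) and \ref{lemLoc}(i), the $L^r$ norms of $\partial_\gamma U$, $\partial_\alpha U$ and $\partial_\beta U$ are at most
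\begin{align*}
C\eps^{-1}T^{-1/2},\qquad CT^{-1/2},\qquad C(k^{-1/2}+\eps T^{-1/2})\le C\eps T^{-1/2}
\end{align*}
respectively. The same bounds hold after one more differentiation. Sobolev's inequality on $\Theta'$ with $r>m$ gives $\sup_{\Theta'}|\partial_{\theta'}U\,D^{-1}|=O_P(T^{-1/2})$, and the mean value theorem finishes the proof.
\end{proof}

\subsection{Proof of the result in Section 3.1}
\begin{proof}[Proof of Theorem \ref{thmNF}]
Each $V_i(\theta)$ is the common kernel of linear maps which depend smoothly on $\theta$. These are $u\mapsto\E[\ell_u^\perp\partial_\theta\ell|x]$, then also $u\mapsto c_u^*(x)$, then also $u\mapsto b_u^*(x)$, for $x\in\R^d$. So $\dim V_i$ is upper semicontinuous and integer-valued, and hence locally constant on an open dense set. Near a regular point finitely many of the maps suffice, and their rank is constant. Thus the $V_i$ are smooth distributions there.

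\medskip\noindent\textbf{(Step 1):} Lift a vector field $u(\theta)$ to the field $\tilde u=\partial_u-\zeta_u\cdot\partial_x$ on $\R^d\times\Theta$. It is the unique lift for which $\tilde u\ell$ is orthogonal to $\partial_x\ell$, so it does not depend on how the states are labelled. A direct computation of the commutator gives
\begin{align}\label{comm}
\tilde u\ell=\ell_u^\perp,\qquad[\tilde u,\A]=\tfrac12c_u^*[\partial_x^2]+b_u^*\cdot\partial_x.
\end{align}
The field $u$ is a section of $V_1$ if and only if some lift of it annihilates $\E[f(Y)|x]$ for every bounded $f$. That lift is then $\tilde u$. If $u$ and $u'$ are sections of $V_1$, then $[\tilde u,\tilde u']$ is a lift of $[u,u']$ with this property. So $V_1$ is involutive, and $[\tilde u,\tilde u']$ is the distinguished lift of $[u,u']$.

If $u$ and $u'$ are sections of $V_2$, then $[\tilde u,\A]$ and $[\tilde u',\A]$ are vector fields. By the Jacobi identity, so is $[[\tilde u,\tilde u'],\A]$. Hence $V_2$ is involutive too.

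By Frobenius' theorem, take a complete system $\gamma$ of independent first integrals of $V_1$. Extend it to a complete system $(\gamma,\alpha)$ for $V_2$, and then to coordinates $(\gamma,\alpha,\beta)$ on a box around $\theta^\circ$. This proves (i).

\medskip\noindent\textbf{(Step 2):} Let $\bar\theta=(\gamma,\alpha^\circ,\beta^\circ)$ and $u=\bar\theta-\theta$. Let $\varphi_\theta(x)$ be the value at time one of the solution of
\begin{align*}
\dd x_t/\dd t=-\zeta_u(x_t,\theta+tu),\qquad x_0=x.
\end{align*}
By (A5) the flow is global and $\langle x_t\rangle\asymp\langle x\rangle$. The variational equations and Gronwall's inequality show that $\varphi_\theta$ is a bi-Lipschitz diffeomorphism with $|\partial_x^j\varphi_\theta|\le C\langle x\rangle^{1-j}$ for $j\le3$. They also show that all derivatives of $\varphi$ and $\varphi^{-1}$ have polynomial growth.

The emission law is constant along this flow, so
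\begin{align*}
q(\cdot|x,\theta)=q(\cdot|\varphi_\theta(x),\bar\theta),\qquad\varphi_\theta(x)=\Pi(\mu(x,\theta),\bar\theta).
\end{align*}
Thus the new state $\varphi_\theta(X_t)$, with the sensor $q(\cdot|\cdot,\bar\theta)$, produces the same data. This sensor depends on $\gamma$ only, and it satisfies (A3) and (A4).

The new coefficients are $\A\varphi_\theta$ and $\{(\partial_x\varphi_\theta\,a)^{\otimes2}\}^{1/2}$, composed with $\varphi_\theta^{-1}$. The bounds on $\varphi_\theta$ and the linear growth of $a$ and $b$ make $\A\varphi_\theta$ and $\partial_x\varphi_\theta\,a$ Lipschitz. The map $A\mapsto(AA^T)^{1/2}$ is Lipschitz \cite{AY81}, and uniform ellipticity is preserved, as is boundedness of $a$. So (A1) holds. Condition (A2) holds because $\varpi\circ\varphi_\theta$ and $\varpi\circ\varphi_\theta^{-1}$ are moderate.

The objects in \eqref{comm} are invariant under relabelling. The matrices $c$, $G^{-1}$ and $c_u^*$ transform as contravariant tensors, and $b_u^*$ transforms as a vector when $c_u^*=0$. Therefore $V_i$ and $\I_i$ are unchanged. In the new model $\zeta_u=0$ for the $\beta$ directions, so $\partial_\beta c=c^*=0$. This proves (ii).

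\medskip\noindent\textbf{(Step 3):} By ellipticity, $\nu_\theta$ has full support. The integrands of the $\I_i$ are continuous, so the kernel of $\I_i$ on $V_{i-1}$ is $V_i$. Thus $\I>0$ if $V_3=\{0\}$. Otherwise take an integral curve of a non-vanishing section of $V_3$. In normal form, $q$, $c$ and $b$ are constant along it, and so is $P_{n,\theta}$.
\end{proof}

\subsection{Proof of the result in Section 3.2}
\begin{proof}[Proof of Theorem \ref{thmLAN}]
Take $\Theta'$ centred at $\theta^\star$, and write $Y=(Y_1,\dots,Y_n)$ and $\I=\I(\theta^\star)$. Extend the model to $k+1$ complete segments, which cover the sample. Let $S_j$ and $N_j$ be the copies of $S$ and $N$ on the $j$-th segment, and set
\begin{align*}
\mathcal S_{n,L}(\theta)=\E_\theta\Big[R_n^{-1}D\sum_{j=1}^{k+1}S_j\,\Big|\,Y\Big].
\end{align*}

\noindent\textbf{(Step 1):} Fix $L$, and let $\theta_n=\theta^\star+R_n^{-1}u_n$ with $u_n$ bounded. By Proposition \ref{proNull} and the Markov property, $\E_{\theta_n}[N_j|Y]=0$. The variables $S_j-N_j-\tilde F_j(\theta^\star)$ are martingale differences, so
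\begin{align*}
\limsup_n\Big\|(kL)^{-1/2}\sum_{j=1}^k\{S_j-N_j-\tilde F_j(\theta^\star)\}\Big\|_2\le\delta_L.
\end{align*}
By Proposition \ref{proPsi}(i) and (ii), $(kL)^{-1/2}\sum_j\tilde F_j(\theta^\star)$ differs by $o(1)$ in $L^2$ from $\Psi_{n,L}(\theta^\star)-\J_Lu_n$, which is a function of $Y$. The last segment contributes $O(k^{-1/2})$. Conditioning on $Y$, we obtain
\begin{align*}
\limsup_n\sup_{|u|\le L}\big\|\mathcal S_{n,L}(\theta^\star+R_n^{-1}u)-\Psi_{n,L}(\theta^\star)+\J_Lu\big\|_2\le\delta_L,
\end{align*}
where the norm is taken under $\theta^\star+R_n^{-1}u$.

By Lemma \ref{lemGauss}, Proposition \ref{proPsi}(ii) and a diagonal argument, there is a sequence $L_n\to\infty$ for which $Z_n=\Psi_{n,L_n}(\theta^\star)$ has two properties. First, $Z_n\cl N(0,\I)$ under $\theta^\star$. Secondly, uniformly for bounded $u$,
\begin{align}\label{score}
\big\|\mathcal S_{n,L_n}(\theta^\star+R_n^{-1}u)-Z_n+\I u\big\|_2\to0.
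\end{align}

\noindent\textbf{(Step 2):} Put $\theta_t=\theta^\star+tR_n^{-1}u_n$. Fix $K>0$ and a measurable function $f(Y)$ with $|f|\le1$, and let
\begin{align*}
f_t=f(Y)\,\mathbf 1_{\{|Z_n|\le K\}}\exp\big(-tu_n^TZ_n+\tfrac12t^2u_n^T\I u_n\big).
\end{align*}
These functions are bounded uniformly in $n$, $f$ and $t\in[0,1]$. Apply Proposition \ref{proIBP}(ii) on each segment, using the Markov property and Fubini's theorem. It shows that $t\mapsto\E_{\theta_t,x}f_t$ is absolutely continuous, with derivative
\begin{align*}
\E_{\theta_t,x}\Big[f_t\,u_n^T\Big(R_n^{-1}D\sum_jS_j-Z_n+t\I u_n\Big)\Big].
\end{align*}
For fixed $n$, this derivative is moderate in $x$. By Lemma \ref{lemErg}(i), the initial law $\nu_{\theta_t}$ is Lipschitz in $t$ in each weighted total variation norm, with constant $C|R_n^{-1}u_n|\to0$. Integrating over $x$, we get
\begin{align*}
|\E_{\theta_1}f_1-\E_{\theta_0}f_0|\le C\int_0^1\E_{\theta_t}\big|\mathcal S_{n,L_n}(\theta_t)-Z_n+t\I u_n\big|\dd t+C|R_n^{-1}u_n|.
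\end{align*}
By \eqref{score}, the right-hand side tends to zero, and it does not depend on $f$. Taking the supremum over $f$ yields
\begin{align*}
\E_{\theta^\star}\Big[\mathbf 1_{\{|Z_n|\le K\}}\Big|\frac{\dd P_{n,\theta_1}}{\dd P_{n,\theta^\star}}\,e^{-u_n^TZ_n+u_n^T\I u_n/2}-1\Big|\Big]\to0.
\end{align*}
Since $Z_n$ is tight and $K$ is arbitrary, this is the required expansion. The last assertion follows from Theorem \ref{thmNF}.
\end{proof}

\subsection{Proofs of results in Section 3.3}
\begin{proof}[Proof of Theorem \ref{thmEst}]
(i) By Lemma \ref{lemGauss}, $\J^\circ=\J_L(\theta^\circ)$ is invertible for large $L$. Let $\delta=1/(4\|(\J^\circ)^{-1}\|)$, in operator norm. Proposition \ref{proPsi}(i) holds along all sequences tending to $\theta^\circ$. Hence there is a ball $\Theta_0\subset\Theta'$ around $\theta^\circ$ such that, for all large $n$ and all $\theta,\theta'\in\Theta_0$,
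\begin{align*}
|\E_\theta\Psi_n(\theta')-\J^\circ R_n(\theta-\theta')|\le\delta|R_n(\theta-\theta')|.
\end{align*}
Passing to the limit gives $\|\J_L-\J^\circ\|\le\delta$ on $\Theta_0$, so $\J_L$ is invertible there. We may also assume $\I>0$ on $\Theta_0$.

By Proposition \ref{proPsi}(iii), with probability tending to one,
\begin{align}\label{lin}
\big|u+(\J^\circ)^{-1}\{\Psi_n(\theta_n+R_n^{-1}u)-\Psi_n(\theta_n)\}\big|\le|u|/2
\end{align}
whenever $\theta_n+R_n^{-1}u\in\Theta_0$. Let $\rho_n=2|(\J^\circ)^{-1}\Psi_n(\theta_n)|$, which is $O_P(1)$ by Proposition \ref{proPsi}(ii). By \eqref{lin}, every zero has $|u|\le\rho_n$. Also, the continuous map $u\mapsto u+(\J^\circ)^{-1}\Psi_n(\theta_n+R_n^{-1}u)$ sends the ball $\{|u|\le\rho_n\}$ into itself. Brouwer's theorem provides a zero.

We now know that $R_n(\hat\theta_n-\theta_n)=O_P(1)$. For every fixed $L'$, Proposition \ref{proPsi}(i) and (iii) therefore give
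\begin{align}\label{exp}
\Psi_{n,L'}(\hat\theta_n)=\Psi_{n,L'}(\theta_n)-\J_{L'}(\theta^\star)R_n(\hat\theta_n-\theta_n)+o_P(1).
\end{align}
Taking $L'=L$ and using Proposition \ref{proPsi}(ii) proves (i).

(ii) Let $\tilde\theta_{n,L'}$ be the one-step estimator built with a fixed $L'$. By \eqref{exp} and the continuity of $\I$,
\begin{align*}
R_n(\tilde\theta_{n,L'}-\theta_n)=\I^{-1}\Psi_{n,L'}(\theta_n)+(I-\I^{-1}\J_{L'})R_n(\hat\theta_n-\theta_n)+o_P(1),
\end{align*}
with the matrices evaluated at $\theta^\star$. Let $\mathsf d_{n,L'}(\theta)$ be the bounded Lipschitz distance between $N(0,\I(\theta)^{-1})$ and the law of $R_n(\tilde\theta_{n,L'}-\theta)$ under $\theta$. The expansion holds along every convergent sequence $\theta_n$. With Lemma \ref{lemGauss}, it gives
\begin{align*}
\lim_{L'\to\infty}\limsup_n\sup_{\theta\in\Theta''}\mathsf d_{n,L'}(\theta)=0
\end{align*}
for every compact $\Theta''\subset\Theta_0$. A diagonal argument over $L'$ and an exhaustion of $\Theta_0$ yields $L_n$.

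(iii) By Lemma \ref{lemLoc}(ii), for fixed $L$ the centring changes $\Psi_{n,L}$ uniformly by at most $Ck^{1/2}\eps^2\le C(nh^{3/2})^{1/2}\to0$. The arguments above are unaffected, after adding $1$ to $\rho_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) In normal form, $g$ depends only on the first $i$ blocks of coordinates, and the $i$-th block has the slowest rate among them. Let $g_i$ be the gradient of $g$ in that block. Theorem \ref{thmEst} and the delta method give the limit law with variance $g_i^T\I_i^{-1}g_i$. For $u\in V_{i-1}$, both $\partial_ug$ and $\I_i(u)$ depend only on the $i$-th block of $u$, so this variance is $\sigma^2$. The last assertion is H\'ajek's convolution theorem \cite[Theorem 3.11.2]{VW96}, which applies by Theorem \ref{thmLAN}.

(ii) The map $\varphi_\theta$ is an isometry from the original metric to the metric of the normal form, which does not depend on $\beta$. So $g$ is a function of $(\gamma,\alpha)$, and Theorem \ref{thmEst} applies.

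(iii) If $c$ does not depend on $\theta$, then $-c_u^*$ is the Lie derivative of $c$ along $\zeta_u$. Thus $u\mapsto\zeta_u$ maps $V_2$ linearly into the Killing fields of $c^{-1}$, which form a space of dimension at most $d(d+1)/2$ \cite[Chapter II]{Ko72}. On $V_2$ we have $\partial_u\ell=\zeta_u\cdot\partial_x\ell$, so the kernel consists of the directions with $\partial_u\ell\equiv0$.
\end{proof}

\end{document}
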